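# Learning Task Trees with Fewer Samples per Task than Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-task learning, a task tree arranges the tasks into nested groups that share parameters. Han and Zhang gave error bounds and a recovery guarantee for such trees under a restricted eigenvalue assumption. We remove that assumption for Gaussian designs and determine how far apart the groups must be. The parameters are fixed, the tree may have any height, degrees and group sizes, and each task needs only logarithmically many samples.

With $m$ tasks, $n$ samples per task, $d$ features and $L=\log(m/\delta)$, a group of $N$ tasks is resolved with probability $1-\delta$ at squared separation of order
$$s^2\min\Big\{1,\ \frac{L+\sqrt{dL/N}}{n}\Big\}.$$
Here $s$ is the noise level plus the radius of the smallest neighborhood of the group whose tasks hold $d$ samples in total. We prove this upper bound with $(1+\eta)d$ samples in the definition of $s$. For $\delta\le\min\{1/m,1/200\}$ we prove a matching lower bound with $(1-\eta)d$ samples, locally around every tree. The procedure is not polynomial-time.

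**Keywords:** Multi-Task Learning, Task Tree, Exact Recovery, Mixed Linear Regression

## 1. INTRODUCTION

Multi-task learning (MTL) is most useful when no task has enough data to be learned alone. Tasks must then borrow samples from their relatives, and the relations are usually unknown. Han and Zhang [10] formalized hierarchical relations as a *task tree*. Their main theorem (Theorem 3 in [10]) bounds the prediction and estimation errors of a penalized estimator, and recovers each layer of the tree under a separation condition.

Guarantees for recovering groups of regression tasks are of two kinds. The first kind assumes that each task determines its own parameter [10, 6], which in linear regression requires $n\ge d$. The second kind allows $n\ll d$. It either requires each group to hold more than $d$ samples in total [9, 4, 11], or compares tasks through correlations whose noise grows with $\max_i\|w_i\|$ [13].

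Neither kind suits a deep tree. Its lowest groups are small, and the differences between them are tiny compared with what they inherit from the upper layers.

In this paper we determine how much of this inheritance acts as noise. A component shared by tasks holding more than $d$ samples can be removed, even though we do not know which tasks share it. A component shared by tasks holding fewer than $d$ samples can be as harmful as independent noise of the same size. This gives a separation condition for each task that is sufficient (Theorem 1) and cannot be improved beyond constants and an arbitrarily narrow window around $d$ (Theorem 2). For self-similar trees, the resulting sample size per task ranges over all powers of $d$ between $d^{1/2}$ and $d$ (Section 6).

## 2. THE TASK TREE MODEL

Table 1 collects the notation. Vector norms are Euclidean. We fix $\eta\in(0,1/2]$ and $\delta\in(0,1/2]$. The positive constants $C,c$ depend only on $\eta$ and may change from line to line.

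**Table 1: Notations**

| Notation | Description |
|---|---|
| $m,\ n,\ d$ | Numbers of tasks ($m\ge2$), samples per task, and features |
| $L$ | $\log(m/\delta)$ |
| $\Lambda_N$ | $L+\sqrt{dL/N}$ |
| $\psi(N)$ | $\min\{1,\Lambda_N/n\}$ |
| $G_h(i)$ | The group of task $i$ in layer $h$ |
| $\mu_A$ | The average of $w_k$ over the tasks $k\in A$ |

Task $i$ provides
$$y_i=X_iw_i+\sigma\epsilon_i,$$
where all entries of $X_i\in\mathbb R^{n\times d}$ and $\epsilon_i\in\mathbb R^n$ are independent $\mathcal N(0,1)$. This is the design used in the simulations of [10]. The matrix $W=[w_1,\dots,w_m]$ and the noise level $\sigma>0$ are fixed and unknown.

As in [10], $W=\sum_{h=1}^HW_h$, and two columns that agree in $W_h$ agree in all higher layers. The classes of equal columns of $W_h$ form a partition $\mathcal P_h$ into *groups*. These partitions are nested, so after merging repeated ones we may assume $H\le m$. Recovering $\mathcal P_h$ is the same as recovering the set $E(W_h)$ of [10].

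The components $W_h$ are not determined by $W$, because $(W,0,\dots,0)$ is always a valid decomposition. We therefore measure separation on $W$ itself:
$$\Delta_{h,i}=\min_{j\notin G_h(i)}\|w_i-w_j\|,$$
with $\min\emptyset=\infty$. Let $D_h$ be an upper bound on the distance between parameters in one group of layer $h$. We may always take $D_1=0$.

**Definition 1 (Effective Noise).** *For $x>0$, let*
$$r_i(x)=\min\Big\{\|w_i\|,\ \inf\big\{r\ge0:\ n\cdot\#\{j:\|w_j-w_i\|\le r\}\ge x\big\}\Big\}.$$
*The upper and lower effective noise levels of task $i$ are*
$$s_i^{\pm}=\sigma+r_i\big((1\pm\eta)d\big).$$

If some group containing $i$ holds $(1+\eta)d$ samples, then $s_i^+$ is at most $\sigma$ plus the diameter of that group. Components shared by the whole group do not enter, however large they are. If $n\ge(1+\eta)d$, then $s_i^\pm=\sigma$.

## 3. RECOVERY PROCEDURE

The procedure first finds, for each task, an *anchor* within $O(s_i^+)$ of its parameter. It then shrinks a neighborhood of each task until only the task's group remains.

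We divide the samples of each task into a first portion of size $n_1=\lceil(1-\eta/4)n\rceil$ and three further portions of size $n_2=\lfloor\eta n/16\rfloor$. We assume $n\ge CL$ throughout. All proofs are in the appendix.

### 3.1 Finding Anchors

Let $N_0=\lceil(1+\eta)d/n\rceil$. For every set $A$ of $N_0$ tasks, pool their first portions. Let $a_A$ be the least squares fit and $\tau_A$ its root mean squared residual. The next lemma says that a good fit cannot occur far from all true parameters.

**LEMMA 1.** *There is $C_1=C_1(\eta)$ such that, with probability at least $1-\delta/10$, all sets $A$ of size $N_0$ and all tasks $i$ satisfy*
$$\|a_A-w_i\|+\tau_A\le C\Big(\sigma+\max_{k\in A}\|w_k-w_i\|\Big),\qquad \min_{k\in A}\|a_A-w_k\|\le C_1\tau_A .$$

**Algorithm 1: Anchors**

1. Scan the sets $A$ in increasing order of $\tau_A$. Keep $a_A$ unless it is within $2C_1\tau_A$ of a vector already kept. Finally add the zero vector to the list.
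2. For each listed vector $a$, let $\hat e_j(a)$ be its root mean squared residual on the second portion of task $j$.
3. Let $a_i$ minimize $\hat e_i$ over the list, and put $\hat s_i=\hat e_i(a_i)$.

Write $e_j(a)=(\sigma^2+\|w_j-a\|^2)^{1/2}$.

**LEMMA 2.** *With probability at least $1-\delta/5$, for all tasks $i,j$ and all listed vectors $a$,*
$$\tfrac12e_j(a)\le\hat e_j(a)\le2e_j(a),\qquad \hat s_i\le Cs_i^+ .\tag{1}$$

### 3.2 Anchored Statistics

From a fresh block $(X,y)$ of $b\ge2$ samples of task $k$, form
$$z_k=a_k+X^T(y-Xa_k)/b .$$
Superscripts indicate different blocks, and $z_A$ denotes the average of $z_k$ over $k\in A$.

A centered vector $\xi$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{\langle\lambda,\xi\rangle}\le e^{\nu\|\lambda\|^2/2}$ for all $\lambda$.

**LEMMA 3.** *The following hold with absolute constants.*

1. *Given $a_k$, the vector $z_k-w_k$ equals a $(Ce_k(a_k)^2/b)$-sub-Gaussian function of its block, except with probability $e^{-b/8}$.*
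2. *Let $\xi,\xi'\in\mathbb R^d$ be independent and $\nu$- and $\nu'$-sub-Gaussian. For fixed $u,v$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|\langle u+\xi,v+\xi'\rangle-\langle u,v\rangle|\le C\Big(\|u\|\sqrt{\nu'x}+\|v\|\sqrt{\nu x}+\sqrt{\nu\nu'}\,(\sqrt{dx}+x)\Big).\tag{2}$$

### 3.3 Shrinking the Neighborhoods

Suppose that all groups in a set $V$ of tasks have at least $N$ members. To separate two tasks, we would like to project their difference onto the difference of their groups' averages. The groups are unknown, and trying all $N$-sets would cost $N\log m$ in a union bound.

However, the averages of points in a ball of radius $R$ can be covered at resolution $R/100$ by polynomially many of them. So we can halve the radius of each neighborhood at a cost of only $O(\log m)$, and then repeat.

Let $K$ be a large absolute constant. For $0\le t<T$, put
$$b_t=\lceil K4^t(T-t)\Lambda_N\rceil,$$
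where $T\ge0$ is the largest integer for which $4\sum_{t<T}b_t\le n_2$. The third portion of each task supplies four fresh blocks of size $b_t$ for round $t$.

**Algorithm 2: Zoom$(V,N,D)$**

1. For $i\in V$, put $\mathcal N_0(i)=\{j\in V:\hat e_j(a_i)\le4\hat s_i+2D\}$ and $R_{i,t}=20\hat s_i2^{-t}+100D$.
2. For $t=0,\dots,T-1$:
   - For each $i$, choose a maximal family $\mathcal L_i$ of $N$-subsets of $\mathcal N_t(i)$ in which all distinct $A,B$ satisfy
   $$\langle z^1_A-z^1_B,\ z^2_A-z^2_B\rangle>(R_{i,t}/100)^2 .$$
   - Obtain $\mathcal N_{t+1}(i)$ by deleting each $j\in\mathcal N_t(i)$ for which some $A\in\mathcal L_i$ and $B\in\mathcal L_j$ satisfy
   $$\langle z^3_i-z^3_j,\ z^4_A-z^4_B\rangle>R_{i,t}^2/10 .$$
3. Return the sets $\mathcal N_T(i)$.

**LEMMA 4.** *Condition on the first two portions and assume (1). Let $V$ be a fixed union of disjoint groups, each with at least $N$ tasks and diameter at most $D$. With probability at least $1-2(\delta/m)^{10}$, every $\mathcal N_T(i)$ contains the group of $i$, and all its members $j$ satisfy*
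$$\|w_j-w_i\|\le100D+Cs_i^+\sqrt{\psi(N)} .$$

Unknown and unequal group sizes are handled by removing small groups first.

**Algorithm 3: Recovering layer $h$**

1. Let $V$ be the set of all tasks.
2. For $N=1,2,4,\dots$ with $N\le m$, run Zoom$(V,N,D_h)$. Report every returned set with fewer than $2N$ members, and remove its members from $V$.

All runs reuse the same third portion. Apart from $\eta$ and $\delta$, the only input is $D_h$, so the bottom layer needs no knowledge of $W$ or $\sigma$.

### 3.4 Time Complexity

Algorithms 1 and 2 enumerate subsets of tasks and take exponential time in the worst case. For Gaussian mixtures with many clusters, low-degree lower bounds [7] suggest that the statistical threshold is not attainable in polynomial time.

## 4. THEORETICAL ANALYSIS

We first explain why the estimator and the assumption of [10] must both be changed.

- Assumption 1 of [10] bounds the error in each component by the prediction error of their sum. For $H\ge2$ it cannot hold as written: adding one vector to all columns of $W_1$ and subtracting it from all columns of $W_2$ changes no prediction. Even for $H=1$ with distinct columns, it requires $n\ge d$.
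- The penalty of [10] is $\sum_h\lambda_h\sum_{i<j}\|w_{h,i}-w_{h,j}\|$ with increasing $\lambda_h$. Moving all components into the first layer preserves the loss and the constraints. By the triangle inequality, it strictly lowers the penalty unless the upper layers are already fully fused. A global minimizer therefore has a single group in every layer above the first.

Our main result is the following.

**THEOREM 1.** *There is $C=C(\eta)$ such that, if $n\ge CL$, then for every task tree the following statements hold together with probability at least $1-\delta$.*

1. *Every task satisfies $\|a_i-w_i\|\le Cs_i^+$.*
2. *Algorithm 3 returns exactly $\mathcal P_h$ for every layer $h$ that satisfies*
$$\Delta_{h,i}>100D_h+C\,s_i^+\sqrt{\psi(|G_h(i)|)}\quad\text{for all }i.\tag{3}$$
3. *For every group $G$ of such a layer with $n|G|\ge(1+\eta)d$, the least squares fit $\hat w_G$ on all samples of $G$ satisfies*
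$$\|\hat w_G-w_i\|^2\le C\Big(D_h^2+\frac{\sigma^2(d+L)}{n|G|}\Big)\quad\text{for all }i\in G.$$
4. *If the bottom layer satisfies (3) with $C/\gamma$ in place of $C$, where $0<\gamma<1$, then the estimates $\hat d_{ij}$ defined in Appendix E satisfy*
$$(1-\gamma)\|w_i-w_j\|\le\hat d_{ij}\le(1+\gamma)\|w_i-w_j\|\quad\text{for all }i,j.$$

Part 2 replaces the recovery statement (22)–(23) of [10]. It treats each layer separately, so an upper layer can be recovered even when the layers below it cannot. It also covers groups with far fewer than $d$ samples, whose parameters cannot be fitted from their own data.

Parts 1 and 3 replace the error bounds of [10]. For example, suppose that all $k_h$ groups of a recovered layer hold $(1+\eta)d$ samples, and let $\hat w_i=\hat w_{G_h(i)}$. The prediction error on $n$ fresh inputs per task is then
$$n\sum_i\|\hat w_i-w_i\|^2\le C\big(\sigma^2k_h(d+L)+mnD_h^2\big).$$

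Part 4 removes both the input $D_h$ and the factor 100 once the bottom layer is resolvable. Call a set $S$ *$\kappa$-separated* if $\|w_i-w_k\|>\kappa\|w_i-w_j\|$ for all $i,j\in S$ and $k\notin S$. Take $\kappa=(1+\gamma)/(1-\gamma)$ and report the sets that are $\kappa$-separated under $\hat d$. Every $\kappa^2$-separated set is then reported, and every reported set is $1$-separated.

The next theorem shows that the statistical term in (3) is needed at every location and for every group size.

Let $W$ be any matrix. Let $G$ be a class of $N\ge2$ equal columns, with common parameter $w_G$, lower effective noise $s_G^-$, and distance $\Delta_G>0$ from the other columns. Define $\mathcal W(G,g)$ as the set of matrices obtained from $W$ in two steps.

- Apply to all columns a map $x\mapsto x+F(x)$, where $F(0)=0$ and $F$ is $\frac1{10}$-Lipschitz.
- Divide $G$ into at most two parts, each with at least $N/4$ tasks. Give each part a common parameter within $2g$ of the image of $w_G$. If there are two parts, their parameters must be at least $g$ apart.

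**THEOREM 2.** *There are $C,c$ depending only on $\eta$ with the following property. Let $\delta\le\min\{1/m,1/200\}$, $n\ge CL$, and*
$$0<g\le c\,\min\big\{\Delta_G,\ s_G^-\sqrt{\psi(N)}\big\}.$$
*For every procedure, even one that knows $W$, $G$ and $\sigma$, there is a matrix in $\mathcal W(G,g)$ on which it fails with probability greater than $\delta$ to return the classes of equal columns.*

To compare the two theorems, take a matrix whose bottom layer satisfies (3) and choose the largest permitted $g$. Every matrix in $\mathcal W(G,g)$ then satisfies (3) with $s^-$ in place of $s^+$ and a smaller constant, yet recovery is impossible. The bounds thus agree up to constants unless $\sigma+r_i(x)$ changes by more than a constant factor as $x$ runs from $(1-\eta)d$ to $(1+\eta)d$. We do not resolve this window.

## 5. RELATED WORK

The closest regression result is that of Kong et al. [13]. Their clustering step needs, up to logarithms, $\sqrt k\,(\sigma^2+\max_i\|w_i\|^2)/\Delta^2$ samples per task for $k$ groups at separation $\Delta$. This presumes enough additional tasks to learn the span of the parameters; otherwise $\sqrt d$ replaces $\sqrt k$. Their method is efficient. Theorem 1 replaces the global norm by the local radius $s_i^+$, which can be arbitrarily smaller, and adapts to each group's size.

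Recovery or pooled rates for flat groups also appear in [6, 9, 11, 2]. Kim [12] studies multi-task regression without eigenvalue lower bounds, and Li and Li [15] obtain minimax rates under coordinatewise sharing. Gray et al. [8] recover trees from directly observed vectors. To our knowledge, none of these works identifies the effective noise or its transition at $d$ pooled samples.

When $n\ge2d$, our problem is essentially a Gaussian mixture. There the expression $L+\sqrt{dL/N}$ is known from Ndaoud [16], Chen and Yang [3], and Even, Giraud and Verzelen [7], with a refinement for unequal sizes in [1]. We claim no novelty for that expression.

Several tools are borrowed. Inner products of independent moment estimates come from [14, 13]. Building a short list and validating it on each task follows list-decodable regression [4]. Lemma 1 uses the net and small-ball method of random matrix theory [18], and Lemma 4 uses Maurey's sampling argument [17].

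## 6. AN EXAMPLE

Consider a complete binary tree of distinct tasks, and fix $\alpha\ge0$ and $\eta=1/4$. Suppose that two tasks whose smallest common group has $N$ members are at distance of order $gN^\alpha$. Assume $\|w_i\|\asymp gm^\alpha$, $\sigma\le g$, $mn\ge2d$ and $CL\le n\le d/2$.

Then $s_i^\pm\asymp g(d/n)^\alpha$, and the bottom layer satisfies (3) once $n$ exceeds a constant multiple of
$$n^*=d\,(L/d)^{1/(2+4\alpha)} .$$
By part 4 of Theorem 1, the same order of samples recovers every upper group that has a fixed relative margin.

Conversely, merge one pair of siblings and apply Theorem 2. Below a constant multiple of $n^*$, a pair at distance $cg$ cannot be distinguished from a merged pair with error probability $\delta$.

The exponent of $d$ in $n^*$ rises from $1/2$ to $1$ as $\alpha$ grows, and $m$ enters only through $L$. Pairwise correlation tests with the global norm as noise require $n\gtrsim m^{2\alpha}\sqrt{dL}$. Once $m^{2\alpha}\ge\sqrt d$, that is no better than fitting each task separately.

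## 7. CONCLUSION AND FUTURE WORK

We determined the separation needed to recover a task tree from few Gaussian samples per task. It is governed by the size of each group and by the radius at which the surrounding tasks collect $d$ samples. Open questions include the threshold for polynomial-time procedures, designs with unknown covariance, and the behavior inside the window $(1\pm\eta)d$.

## APPENDIX

We use two standard facts [5, 20].

- For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt p$, except with probability $2e^{-x^2/2}$.
- For $0<x\le1$, we have $\mathbb P(|\chi_b^2/b-1|>x)\le2e^{-bx^2/8}$. Also $\mathbb P(\chi^2_b>2b)\le e^{-b/8}$.

### A. PROOF OF LEMMA 1

*Proof.* Fix $A$, and let $(X_A,y_A)$ be its pooled data. It has $M=N_0n_1\ge(1+\eta/2)d$ rows. For fixed $a$, the coordinates of $y_A-X_Aa$ are independent centered Gaussians, with standard deviation $e_k(a)$ in the rows of task $k$.

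Except with probability $Cme^{-cM}$, the singular values of $X_A$ lie in $[c\sqrt M,3\sqrt M]$, and
$$\|y_A-X_Aw_i\|\le2\sqrt M\Big(\sigma+\max_{k\in A}\|w_k-w_i\|\Big)\quad\text{for all }i.\tag{4}$$
Both $\sqrt M\tau_A$ and $\|X_A(a_A-w_i)\|$ are at most the left side of (4). This proves the first claim.

For the second claim, put $\rho(a)=\min_{k\in A}\|a-w_k\|$. It suffices to find $\varepsilon=\varepsilon(\eta)\in(0,1)$ such that
$$\|y_A-X_Aa\|\ge\varepsilon\sqrt M\rho(a)\quad\text{for all }a.\tag{5}$$
Let $\ell$ be $\sigma$ plus the diameter of $\{w_k:k\in A\}$. If $\rho(a)>C'\ell$ for a large enough $C'=C'(\eta)$, then (5) follows from (4) and the lower singular value bound.

The remaining points with $\rho(a)>0$ lie in the shells $\{\varrho<\rho(a)\le2\varrho\}$, where $\varrho=C'\ell2^{-j}$ and $j\ge1$. Each shell contains an $\varepsilon\varrho$-net of itself with at most $N_0(5/\varepsilon)^d$ points.

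At a net point $a'$, every residual coordinate has standard deviation at least $\varrho$. At least one has standard deviation at least $\ell/3$, since some $w_k$ is at least half the diameter away from $a'$. Multiplying the maximal density by the volume of a ball gives
$$\mathbb P\big(\|y_A-X_Aa'\|\le5\varepsilon\varrho\sqrt M\big)\le(9\varepsilon)^M\cdot3\varrho/\ell .$$
If this event fails at all net points, then $\|X_A\|\le3\sqrt M$ gives a residual of at least $2\varepsilon\varrho\sqrt M$ throughout the shell. This implies (5) there.

We have $M-d\ge\eta M/3$. Summing over the net points and over $j$ therefore bounds the failure probability by
$$3C'N_0(45\varepsilon^{\eta/3})^M\le3C'N_0e^{-M}$$
for small $\varepsilon$. Finally, there are at most $m^{N_0}$ sets $A$, and $M\ge N_0n/2$. A union bound completes the proof when $n\ge CL$. ∎

### B. PROOF OF LEMMA 2

*Proof.* Work on the event of Lemma 1. The closed balls of radius $C_1\tau_A$ around the kept vectors $a_A$ are disjoint, and each contains some $w_k$. The list therefore has at most $m+1$ members.

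Each $w_i$ is within $Cs_i^+$ of the list. If $r_i((1+\eta)d)=\|w_i\|$, use the zero vector. Otherwise some set $A$ of $N_0$ tasks lies within $r_i((1+\eta)d)$ of $w_i$. Then $\|a_A-w_i\|+\tau_A\le Cs_i^+$, and a kept vector lies within $2C_1\tau_A$ of $a_A$.

The list is independent of the second portion, and $n_2\hat e_j(a)^2/e_j(a)^2\sim\chi^2_{n_2}$. A union bound over $m(m+1)$ pairs gives the first part of (1). The second part follows because $a_i$ minimizes $\hat e_i$. ∎

### C. PROOF OF LEMMA 3

*Proof.* Put $u=w_k-a_k$, $s=e_k(a_k)$ and $f=y-Xa_k\sim\mathcal N(0,s^2I_b)$. Gaussian regression gives $X=fu^T/s^2+X'$, where $X'$ is independent of $f$ and has independent $\mathcal N(0,I-uu^T/s^2)$ rows. With $Y=\|f\|^2/(bs^2)\sim\chi_b^2/b$,
$$z_k-w_k=(Y-1)u+X'^Tf/b .$$

Define $U=Y-1$ if $Y\le2$, and $U=\mathbb E[Y-1\mid Y>2]$ otherwise. Then $\mathbb EU=0$. The density of $Y$ is log-concave, so $\mathbb E[Y-2\mid Y>2]\le\mathbb EY=1$, and hence $|U|\le2$. For $x\le2$,
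$$\mathbb P(|U|>x)\le\mathbb P(|Y-1|>x/2)\le2e^{-bx^2/32}.$$
Thus $U$ is $(C/b)$-sub-Gaussian.

The vector $Uu+\mathbf 1_{\{Y\le2\}}X'^Tf/b$ equals $z_k-w_k$ when $Y\le2$. Given $f$, its second term is a centered Gaussian with covariance at most $(2s^2/b)I$. Since $\|u\|\le s$, part 1 follows.

For part 2, apply the scalar sub-Gaussian tail bound to $\langle u,\xi'\rangle$ and $\langle v,\xi\rangle$, and to $\langle\xi,\xi'\rangle$ given $\xi$. A $\frac12$-net of the sphere shows that $\|\xi\|\le C\sqrt{\nu(d+x)}$ except with probability $e^{-x}$. Combining these bounds gives (2). ∎

### D. PROOF OF LEMMA 4

*Proof.* We prove by induction on $t$ that $\mathcal N_t(i)$ contains the group of $i$, and that its parameters lie within $R_{i,t}$ of $w_i$.

**Start.** If $j$ is in the group of $i$, then (1) gives
$$\hat e_j(a_i)\le2(e_i(a_i)+D)\le4\hat s_i+2D,$$
so $j\in\mathcal N_0(i)$. Conversely, every $j\in\mathcal N_0(i)$ satisfies
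$$\|w_j-w_i\|\le e_j(a_i)+e_i(a_i)\le10\hat s_i+4D\le R_{i,0}.$$
It also satisfies $\hat s_j\le\hat e_j(a_i)\le4\hat s_i+2D$. Hence
$$R_{j,t}\le4R_{i,t}\quad\text{for all }t\text{ and all }j\in\mathcal N_0(i).\tag{6}$$

**Noise in round $t$.** Condition on the earlier rounds. Put $L'=(T-t)L$ and $\Lambda'=(T-t)\Lambda_N$, so that $\Lambda'\ge L'+\sqrt{dL'/N}$.

Replace all noise vectors of this round by their versions from Lemma 3. This changes nothing, except with probability $4me^{-KL'/8}$.

Fix $i$ and write $R=R_{i,t}$. Every task $k$ used in updating $\mathcal N_t(i)$ has $R_{k,t}\le16R$ by (6). Since $e_k(a_k)\le2\hat s_k$, its noise is $\nu$-sub-Gaussian with
$$\nu=CR^2/(K\Lambda').$$
In the next two steps all constants are absolute and independent of $K$.

**The lists.** For $N$-subsets $A,B$ of $\mathcal N_t(i)$, we have $\|\mu_A-\mu_B\|\le2R$. The noise of $z_A-z_B$ is $(2\nu/N)$-sub-Gaussian. Apply (2) with $x=CNL'$, which allows a union bound over all $i,A,B$. The statistic defining $\mathcal L_i$ differs from $\|\mu_A-\mu_B\|^2$ by at most
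$$C\Big(R\sqrt{\nu L'}+\nu\big(\sqrt{dL'/N}+L'\big)\Big)\le\frac{CR^2}{\sqrt K}\le\frac12\Big(\frac R{100}\Big)^2 .$$
Consequently, the means of distinct members of $\mathcal L_i$ are more than $R/150$ apart. By maximality, the mean of every $N$-subset of $\mathcal N_t(i)$ is within $R/80$ of the mean of a member of $\mathcal L_i$.

Let $q=301^2$. The average of $q$ independent uniform draws from $(w_k)_{k\in A}$ has mean squared distance at most $R^2/q$ from $\mu_A$. So some $q$-tuple of tasks has its average within $R/301$ of $\mu_A$. Distinct members of $\mathcal L_i$ cannot share such a tuple, and therefore $|\mathcal L_i|\le m^q$.

**The deletions.** The lists are independent of blocks 3 and 4. For $j\in\mathcal N_t(i)$, $A\in\mathcal L_i$ and $B\in\mathcal L_j$, we have $\|w_i-w_j\|\le R$ and, by (6), $\|\mu_A-\mu_B\|\le6R$.

Apply (2) with parameters $2\nu$ and $2\nu/N$ and with $x=CL'$. This allows a union bound over the at most $m^{2q+2}$ choices of $(i,j,A,B)$. Each deletion statistic differs from $\langle w_i-w_j,\mu_A-\mu_B\rangle$ by at most $CR^2/\sqrt K\le R^2/50$.

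If $j$ is in the group of $i$, this inner product is at most $6DR\le0.06R^2$. So $j$ is kept.

Now suppose $\|w_i-w_j\|>R/2$. The groups of $i$ and $j$ each have at least $N$ members and lie in $\mathcal N_t(i)$ and $\mathcal N_t(j)$, respectively. Hence there are $A\in\mathcal L_i$ and $B\in\mathcal L_j$ with
$$\|\mu_A-w_i\|+\|\mu_B-w_j\|\le2D+5R/80\le R/10 .$$
For this pair the inner product is at least $\frac R2(\frac R2-\frac R{10})=R^2/5$. So $j$ is deleted. Since $R/2\le R_{i,t+1}$, the induction step is complete.

**Conclusion.** Choose the constants in $x$, and then $K$, so that round $t$ fails with probability at most $e^{-10L'}$. These probabilities sum to at most $2(\delta/m)^{10}$.

Maximality of $T$ gives $n_2\le CK4^T\Lambda_N$. Together with $T\ge0$, this yields $2^{-T}\le C\sqrt{\psi(N)}$. The stated radius now follows from $\hat s_i\le Cs_i^+$. ∎

### E. PROOF OF THEOREM 1

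*Proof.* Part 1 follows from (1), since $\|a_i-w_i\|\le e_i(a_i)\le2\hat s_i$.

**Part 2.** Let $V_N$ be the union of the groups of $\mathcal P_h$ with at least $N$ members. This set is deterministic. By a union bound, the conclusion of Lemma 4 holds for Zoom$(V_N,N,D_h)$ for all layers and all dyadic $N\le m$, except with probability $\delta/5$.

On this event we show by induction that the run with parameter $N$ receives $V_N$. This is true for $N=1$.

Suppose $N\le|G_h(i)|<2N$. Then $\psi(N)\le\sqrt2\,\psi(|G_h(i)|)$, so (3) and Lemma 4 give $\mathcal N_T(i)=G_h(i)$. If instead $|G_h(i)|\ge2N$, then $\mathcal N_T(i)$ has at least $2N$ members and is not reported.

The run therefore reports exactly the groups with sizes in $[N,2N)$ and leaves $V_{2N}$. In particular, no independence between runs is needed.

**Part 3.** The true groups are deterministic, so we may use all their samples. Fix $G$ and $i\in G$, and put $M=n|G|$. Write
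$$y_G-X_Gw_i=f+\sigma\epsilon_G,$$
where $f$ stacks the vectors $X_k(w_k-w_i)$. Let $\Pi$ be the projection onto the column space of $X_G$. Except with total probability $\delta/5$, for all such $G$ and $i$ the smallest singular value of $X_G$ is at least $c\sqrt M$, and
$$\|f\|\le2\sqrt MD_h,\qquad\|\Pi\epsilon_G\|^2\le C(d+L).$$
The claim follows from $X_G(\hat w_G-w_i)=\Pi(f+\sigma\epsilon_G)$.

**Part 4.** The bottom groups are known by part 2. For such a group $G$, with parameter $w_G$ and effective noise $s_G^+$, put $\rho_G=s_G^+\sqrt{\psi(|G|)}$.

If $\psi(|G|)<1$, compute $z_G^1$ and $z_G^2$ from the two halves of the fourth portion. Otherwise set both equal to the anchor of the first member of $G$. In either case, by Lemma 3 and part 1, they are centered within $C\rho_G$ of $w_G$. Their sub-Gaussian parameter $\nu_G$ satisfies $\nu_G(L+\sqrt{dL})\le C\rho_G^2$.

Put $\hat d_{ij}=0$ within a group. For $i\in G$ and $j\in G'\ne G$, put
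$$\hat d_{ij}^{\,2}=\max\big\{0,\ \langle z_G^1-z_{G'}^1,\ z_G^2-z_{G'}^2\rangle\big\}.$$
Let $u$ be the distance between the two centers, and let $\rho=\rho_G+\rho_{G'}$. By (2) with $x=CL$, we have $|\hat d_{ij}^{\,2}-u^2|\le C(u\rho+\rho^2)$ for all pairs, except with probability $\delta/5$. Considering $u\ge\rho$ and $u<\rho$ separately gives
$$\big|\hat d_{ij}-\|w_i-w_j\|\big|\le C\rho .$$
The strengthened condition (3) makes the right side at most $\gamma\|w_i-w_j\|$. ∎

### F. PROOF OF THEOREM 2

*Proof.* Call one member of $G$ task 1. Divide the other members into sets $A$ and $B$ of sizes $\lfloor(N-1)/2\rfloor$ and $\lceil(N-1)/2\rceil$. We shift the parameters of $A$ by $\zeta_A$ and those of $B$ by $\zeta_B$. Task 1 receives $\zeta_A$ under the first hypothesis and $\zeta_B$ under the second. The two partitions differ, and every nonempty part has at least $N/4$ members.

We use the Bretagnolle–Huber inequality [19]: the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Since $L\le2\log(1/\delta)$, a divergence of at most $L/4$ forces this sum to be at least $\sqrt\delta/2>6\delta$.

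Let $C'=C'(\eta)$ be large, and take $C\ge C'$.

**Small dimension.** If $d<C'L$, then $n\ge d$ and $s_G^-=\sigma$. Take $F=0$, $\zeta_A=0$ and any fixed $\zeta_B$ of norm $g$. The divergence is $ng^2/(2\sigma^2)$, which is at most $L/4$ for small $c$. This proves the claim, so we assume $d\ge C'L$ from now on.

**The prior.** Let $r=s_G^--\sigma$ and $t=g^2/d$. Draw independently
$$\zeta_A,\zeta_B\sim\mathcal N(0,tI),\qquad\xi\sim\mathcal N\big(0,\tfrac{r^2}{400d}I\big).$$
Set
$$F(x)=\max\{0,\ 1-\|x-w_G\|/r\}\,\xi,$$
with $F=0$ if $r=0$. We have $F(0)=0$ because $r\le\|w_G\|$.

Except with probability $\delta$, we have $\|\xi\|\le r/10$, $\|\zeta_A\|,\|\zeta_B\|\le2g$ and $\|\zeta_A-\zeta_B\|\ge g$. The resulting matrix then belongs to $\mathcal W(G,g)$. A procedure with error at most $\delta$ on that class would therefore give a test whose errors sum to at most $4\delta$.

**The shared shift acts as noise.** Let $\lambda=\eta^2/6400$ and $s^2=\sigma^2+\lambda r^2$, so that $s$ and $s_G^-$ are comparable. Consider the reduced experiment that reveals all designs and
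$$y_j'=X_j\zeta_{(j)}+s\epsilon_j'\qquad(j\in G),$$
where $\zeta_{(j)}$ is the shift of task $j$ and the $\epsilon'_j$ are independent standard Gaussian vectors. We show that it can simulate the original data, except with probability $\delta$. This is immediate if $r=0$.

For $r>0$, let $X_U$ stack the designs of the tasks at distance less than $r$ from $w_G$. These include $G$ and all tasks moved by $F$. By Definition 1, $X_U$ has fewer than $(1-\eta)d$ rows. Hence, except with probability $\delta$,
$$X_UX_U^T\succeq(\eta^2d/16)\,I .$$
On this event, and given the designs, $X_U\xi$ has the law of $\xi_1+\xi_2$. Here $\xi_1\sim\mathcal N(0,\lambda r^2I)$, and $\xi_2$ is an independent Gaussian vector with known covariance.

On the rows of $G$, the vector $\xi_1$ and the original noise add up to independent noise of variance $s^2$. We can thus generate $y_j$ for $j\in G$ by adding $X_jw_G$ and the relevant coordinates of $\xi_2$ to $y_j'$. All other responses can be generated from $\xi_2$, the remaining coordinates of $\xi_1$, and fresh noise.

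The reduced experiment would therefore admit a test whose errors sum to at most $6\delta$. It remains to bound its divergence by $L/4$.

**The divergence.** For small $c$, the bounds on $g$ and $d$ give $td\le s^2$ and $nt\le s^2$.

Condition on the designs and on the responses of $A\cup B$, whose law is the same under both hypotheses. The posterior of $\zeta_A$ is $\mathcal N(p_A,tI-M_A)$, where $M_A=\mathbb E[p_Ap_A^T\mid X_A]$ satisfies
$$0\preceq M_A\preceq tI,\qquad M_A\preceq t^2X_A^TX_A/s^2 .$$
The same holds for $B$. Thus $\mathbb E\operatorname{tr}M_A$ and $\mathbb E\operatorname{tr}M_B$ are at most
$$\beta=\min\{td,\ t^2Nnd/s^2\}.$$

Consider two Gaussians with means $u,u'$ and covariances $S,S'\succeq s^2I$. Their divergence is at most
$$\frac{\|u-u'\|^2}{2s^2}+\frac{\|S-S'\|_F^2}{2s^4}.$$
Apply this to the two conditional laws of $y_1'$. The mean term has expectation at most $n\beta/s^2$.

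For the covariance term, put $\Gamma=M_A-M_B$. Its operator norm is at most $t$, and its trace norm is at most $\operatorname{tr}(M_A+M_B)$. Hence
$$\mathbb E_{X_1}\|X_1\Gamma X_1^T\|_F^2=n(\operatorname{tr}\Gamma)^2+n(n+1)\|\Gamma\|_F^2\le n(td+2nt)\operatorname{tr}(M_A+M_B).$$
The covariance term therefore has expectation at most $3n\beta/s^2$.

With $x=ng^2/s^2$, we obtain
$$\mathrm{KL}\le4n\beta/s^2=4\min\{x,\ x^2N/d\}.$$
The assumption on $g$ gives $x\le(2c^2/\lambda)(L+\sqrt{dL/N})$. Use the first term of the minimum when $L\ge d/N$, and the second otherwise. In both cases $\mathrm{KL}\le L/4$ for small $c$, which is the required contradiction. ∎

## References

[1] Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

[2] H. Chen and D. Mukherjee. Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality. arXiv:2605.01907, 2026.

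[3] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory*, 2021.

[4] A. Das, A. Jain, W. Kong, and R. Sen. Efficient list-decodable regression using batches. In *ICML*, 2023.

[5] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[6] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023.

[7] B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. In *COLT*, 2024.

[8] A. Gray, A. Modell, P. Rubin-Delanchy, and N. Whiteley. Hierarchical clustering with dot products recovers hidden tree structure. In *NeurIPS*, 2023.

[9] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. In *NeurIPS*, 2020.

[10] L. Han and Y. Zhang. Learning tree structure in multi-task learning. In *KDD*, 2015.

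[11] A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky. Linear regression using heterogeneous data batches. In *NeurIPS*, 2024.

[12] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

[13] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[15] X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

[16] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[18] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.

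[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
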